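# A short proof that the block-GMRES-DR subspace is block Krylov, barring linear dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block-GMRES with deflated restarting solves systems with $p$ right-hand sides using a subspace of dimension $m$ that includes $k$ harmonic Ritz vectors. Morgan showed that this is a block Krylov subspace, provided $p$ divides $m$ and $k$ and special cases of linear dependence are excluded. We give a shorter proof under the same convention on linear dependence. The starting vectors come from one count of equations and unknowns, and $k$ need not be divisible by $p$. We also determine exactly when the conclusion holds if the iteration does not break down, and show that the convention cannot be dropped.

*Keywords:* Linear equations; GMRES; Deflation; Block methods; Krylov subspaces

## 1. Introduction

Restarting slows GMRES when the matrix has small eigenvalues. GMRES-DR [6] counters this by carrying harmonic Ritz vectors from each cycle into the next. The augmented subspace is still a Krylov subspace, with a different starting vector [5]. Morgan [7] extended the method to several right-hand sides, and his main theorem [7, Theorem 3] is the block version of this property.

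This paper gives a simpler proof of that theorem. The earlier arguments work through the Krylov sequence one power of $A$, or one Hessenberg row, at a time. We instead take the whole sequence as the unknown. It has to satisfy a homogeneous linear system with at least $p$ more unknowns than equations, and no coefficient of this system is ever needed.

Section 2 describes the subspace, the theorem and the earlier proofs. The new proof is in Section 3, followed by a closer look at the assumption of linear independence.

## 2. Deflated restarting for block methods

### 2.1. The subspace

Let $A$ be a real or complex square matrix, let $0\le k<m$, and assume exact arithmetic. A cycle of block-GMRES-DR begins with residual vectors $r_0^{(1)},\dots,r_0^{(p)}$ and harmonic Ritz vectors $\tilde y_1,\dots,\tilde y_k$. For the first cycle, read $k=0$. Number the Krylov vectors consecutively, with $z_j=r_0^{(j)}$ for $j\le p$ and $z_{j+p}=Az_j$ for all $j\ge1$. Define

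$$
\begin{aligned}
\mathcal U&=\operatorname{Span}\{\tilde y_1,\dots,\tilde y_k,\ z_1,\dots,z_{m-k}\},\\
\mathcal W&=\operatorname{Span}\{\tilde y_1,\dots,\tilde y_k,\ z_1,\dots,z_{m-k+p}\}.
\end{aligned}
\tag{1}
$$

The cycle uses the subspace $\mathcal U$. The larger subspace $\mathcal W$ has dimension at most $m+p$. When $l=(m-k)/p$ is an integer,

$$
\mathcal U=\operatorname{Span}\{\tilde y_1,\dots,\tilde y_k,\ r_0^{(1)},\dots,r_0^{(p)},\ \dots,\ A^{l-1}r_0^{(1)},\dots,A^{l-1}r_0^{(p)}\},
$$

which is subspace (2) of [7]. Otherwise, (1) corresponds to adding the Krylov vectors one at a time, as in Ruhe's variant of block Arnoldi [8].

The cycle produces two kinds of vectors for the next one. The minimum residual solutions give new residuals $r^{(j)}$, characterized by

$$
r^{(j)}\in r_0^{(j)}+A\mathcal U,\qquad r^{(j)}\perp A\mathcal U. \tag{2}
$$

Each new harmonic Ritz vector $\tilde y$ satisfies, for some scalar $\tilde\theta$,

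$$
\tilde y\in\mathcal U,\qquad A\tilde y-\tilde\theta\tilde y\perp A\mathcal U. \tag{3}
$$

### 2.2. The theorem and earlier proofs

Morgan's theorem says that if $m=dp$ and $p$ divides $k$, then

$$
\mathcal U=\operatorname{Span}\{A^is^{(j)}:\ 0\le i\le d-1,\ 1\le j\le p\} \tag{4}
$$

for some $s^{(1)},\dots,s^{(p)}$. It is stated under a general convention, made just before [7, Lemma 2], that special cases of linear dependence do not occur. We use the following two instances of this convention, both of which are also used in [7].

**(I)** In the cycle considered and the earlier ones, the $p$ initial residuals are linearly independent, and $\mathcal U$ and $A\mathcal U$ have dimension $m$.

**(II)** The $m$ vectors $A^is^{(j)}$ constructed in the proof are linearly independent.

In [7], (II) enters at the last step, where these vectors have been shown to lie in $\mathcal U$ and equality is concluded.

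Morgan's proof first shows that the harmonic residuals are combinations of the linear equations residuals. It then expands a trial starting vector in the $\tilde y_i$ and multiplies repeatedly by $A$. Cancelling the residual terms at each stage builds up $k-p$ equations, whose coefficients involve powers of the harmonic Ritz values. This accounts for the span of the $\tilde y_i$. A second series of multiplications deals with the rest of $\mathcal U$.

For $p=1$, one can instead factor the residual polynomial (see [3] for this point of view). Another route for $p=1$ is Stewart's reduction of a Krylov decomposition to an Arnoldi decomposition [9,10]. Related block eigenvalue methods are in [1,11]. To reach (4) along this route, one sets up a block decomposition and reduces it to block Hessenberg form by a sequence of orthogonal transformations. An induction over the block columns then gives (4), assuming that the subdiagonal blocks are nonsingular.

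## 3. The new proof

### 3.1. Finding the starting vectors

We need only one fact about the method. The orthogonality argument that gives it is Morgan's [7, Lemma 2]. We include it in a form that does not require the previous subspace to be block Krylov.

**Lemma 1.** *Assume* (I). *Then $A\mathcal U\subseteq\mathcal W$.*

**Proof.** Since $Az_j=z_{j+p}$, only the vectors $A\tilde y_i$ need checking, and the first cycle has none. Suppose the inclusion holds for one cycle. By (2) and (3), the vectors $r^{(j)}$ and $A\tilde y-\tilde\theta\tilde y$ all lie in the orthogonal complement of $A\mathcal U$ in $\mathcal W$. This complement has dimension at most $p$, so the $p$ independent vectors $r^{(j)}$ span it. Thus each $A\tilde y$ is a combination of $\tilde y$ and the $r^{(j)}$, which gives the inclusion for the next cycle. □

**Theorem 2.** *Consider a cycle of block-GMRES-DR with $m=dp$ and any $k<m$, and assume* (I). *There are linearly independent vectors $s^{(1)},\dots,s^{(p)}$ such that the $m$ vectors $A^is^{(j)}$ in* (4) *all lie in $\mathcal U$. Under* (II), *equality* (4) *holds, so $\mathcal U$ is a block Krylov subspace.*

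**Proof.** Look for $u_1,\dots,u_d\in\mathcal U$ with

$$
Au_i-u_{i+1}=0,\qquad i=1,\dots,d-1. \tag{5}
$$

There are $dm$ scalar unknowns. By Lemma 1, each left-hand side lies in $\mathcal W$, so it contributes at most $m+p$ scalar equations. The solution space therefore has dimension at least

$$
dm-(d-1)(m+p)=p.
$$

Every solution has the form $(s,As,\dots,A^{d-1}s)$, so the first entries of $p$ independent solutions are the required vectors $s^{(j)}$. Under (II), the $A^is^{(j)}$ are $m$ independent vectors in the $m$-dimensional space $\mathcal U$, so they span it. □

This completes the proof of Morgan's theorem, which is the case where $p$ divides $k$. There is no expansion in harmonic Ritz vectors, no successive elimination and no Hessenberg reduction. The two parts of $\mathcal U$ are not treated separately, which is why the condition on $k$ disappears. Also, (II) is needed only for the current cycle.

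Obtaining the starting vectors from an underdetermined system is an idea already present in [7]. Block bidiagonal systems such as (5) are the classical tool for finding the minimal indices of a singular pencil [4, Chapter XII]; see also the convolution matrices in [2]. The simplification comes from applying such a system to all of $\mathcal U$. No result about pencils is used.

### 3.2. The independence assumption

This subsection is not needed for Theorem 2. It shows that (II) asks no more of our starting vectors than of Morgan's, and replaces (II) by a condition on $\mathcal U$ alone:

$$
s,As,\dots,A^ds\in\mathcal U\quad\text{only for } s=0. \tag{6}
$$

This says that (5), lengthened by one step, has only the zero solution. When $\dim\mathcal W=m+p$, the lengthened system is square, because $(d+1)m=d(m+p)$. So (6) is then the nonsingularity of a single matrix.

Let $\mathcal S$ be the space of all $s$ with $s,As,\dots,A^{d-1}s\in\mathcal U$.

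**Theorem 3.** *Assume* (I) *and $m=dp$.*

(a) *If* (6) *holds, then $\dim\mathcal S=p$, and every basis of $\mathcal S$ satisfies* (II) *and* (4).

(b) *If $\dim(\mathcal U+A\mathcal U)=m+p$ and* (4) *holds for some choice of starting vectors, then* (6) *holds.*

**Proof.** (a) Take a basis $\{s^{(j)}\}$ of $\mathcal S$. A linear dependence among the $A^is^{(j)}$ with $i<d$ can be written as

$$
t_0+At_1+\dots+A^ht_h=0,
$$

where $h<d$, all $t_i\in\mathcal S$, and $t_h\ne0$. Multiplying by $A^{d-h}$ gives

$$
A^dt_h=-\sum_{i<h}A^{d-h+i}t_i\in\mathcal U,
$$

since the exponents on the right are less than $d$. Then $s=t_h$ contradicts (6). So these vectors of $\mathcal U$ are independent, and $d\cdot\dim\mathcal S\le m$. Theorem 2 gives $\dim\mathcal S\ge p$. Hence $\dim\mathcal S=p$, and the vectors form a basis of $\mathcal U$.

(b) The $m+p$ vectors $A^is^{(j)}$ with $0\le i\le d$ span $\mathcal U+A\mathcal U$, so they are independent. Expand a nonzero $s\in\mathcal U$ using (4), and let $h<d$ be the highest power that occurs. Then $A^{d-h}s$ has a nonzero coefficient on some $A^ds^{(j)}$, so it is not in $\mathcal U$. □

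When $p$ divides $m$ and $k$, we have $\mathcal U+A\mathcal U=\mathcal W$. The dimension condition in (b) then says that the vectors spanning $\mathcal W$ in (1) are independent, that is, block Arnoldi does not break down. This is covered by the convention of [7]. In this situation, if any starting vectors satisfy (4), then they form a basis of $\mathcal S$, and the vectors from Theorem 2 satisfy (II) and (4) automatically. So no case of Morgan's theorem is lost.

### 3.3. Examples

The first example shows that an assumption such as (II) or (6) is needed, even when the iteration does not break down.

**Example 1.** Let $A=\operatorname{diag}(1,2,\dots,7)$, $m=4$ and $p=k=2$. Use zero initial guesses and the right-hand sides

$$
b^{(1)}=e_5+e_6+e_7,\qquad b^{(2)}=e_1+e_2+e_3+e_4.
$$

The first cycle splits into two uncoupled problems, and its final residuals are

$$
r^{(1)}=\tfrac1{1891}(21e_5-35e_6+15e_7),\qquad
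r^{(2)}=b^{(2)}-\tfrac{27}{31}Ab^{(2)}+\tfrac5{31}A^2b^{(2)}.
$$

Two harmonic Ritz values lie in $[1,4]$ and two in $[5,7]$. The vectors for the two smallest span $\operatorname{Span}\{b^{(2)},Ab^{(2)}\}$, so the second cycle has

$$
\mathcal U=\operatorname{Span}\{b^{(2)},Ab^{(2)},A^2b^{(2)},r^{(1)}\}.
$$

Here (I) holds and $\dim(\mathcal U+A\mathcal U)=6=m+p$. However, $r^{(1)}$ is not an eigenvector, so $s,As\in\mathcal U$ forces the last three entries of $s$ to vanish. Such starting vectors cannot generate $r^{(1)}$, and (4) fails for every choice of them.

The second example shows that the extension to $k$ not divisible by $p$ covers actual cases.

**Example 2.** Use the same data with $k=1$. The retained vector $\tilde y$ lies in $\operatorname{Span}\{b^{(2)},Ab^{(2)}\}$, which contains no eigenvector. By the proof of Lemma 1, $A\tilde y-\tilde\theta\tilde y$ is therefore a nonzero multiple of $r^{(2)}$. The second cycle has

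$$
\mathcal U=\operatorname{Span}\{\tilde y,r^{(1)},r^{(2)},Ar^{(1)}\}
=\operatorname{Span}\{\tilde y,r^{(1)},A\tilde y,Ar^{(1)}\},
$$

which is a block Krylov subspace.

## 4. Conclusion

Multiplying the block-GMRES-DR subspace by $A$ adds at most $p$ dimensions. When $p$ divides $m$, this fact and a count of equations give $p$ Krylov sequences of length $m/p$ inside the subspace. Barring linear dependence, they span it, whatever the number of harmonic Ritz vectors. When exactly $p$ dimensions are added, condition (6) is necessary and sufficient for this.

The count uses nothing else about GMRES. It applies equally to any other restarting scheme whose subspace has dimension $m=dp$ and satisfies $\dim(\mathcal U+A\mathcal U)\le m+p$.
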